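# Optimal Subsampling for High-dimensional Ridge Regression at the Scale of the Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal subsampling probabilities are usually derived from a first-order variance, which is justified when the subsample is much larger than the dimension. We study feature subsampling for ridge regression when the expected subsample size $r$ is any fixed multiple, greater than one, of the effective dimension $d$. The design and the response are deterministic, and the condition number is unrestricted. Features are kept independently, with probabilities exceeding their ridge leverage scores by at least a fixed factor, and receive bias-corrected weights. We assume that a whitened column drawn by ridge leverage has fourth moments $o(d/\log^2 r)$ in all unit directions; the bound $d$ holds for every matrix.

Under these assumptions, the squared error concentrates on an explicit value, of which the usual variance is only the first term. Among such probabilities that are at most $1/2$, we characterize those minimizing this value. We also obtain a Marchenko–Pastur lower bound for the subsampled Gram matrix without logarithmic oversampling, and the contraction factor of a two step iterative algorithm. An example shows that first-order optimal probabilities can lose an arbitrarily large factor.

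## 1. Introduction

Consider the linear model $y=A\beta+\upsilon$, where $A\in\mathbb R^{n\times p}$ has nonzero columns $A_1,\dots,A_p$ and $p\gg n$. For $\lambda>0$, the ridge estimator and its dual solution are

$$\hat\beta_{rls}=\frac{A^T\hat z^*}{\lambda},\qquad \hat z^*=\lambda M^{-1}y,\qquad M=AA^T+\lambda I. \tag{1.1}$$

Feature subsampling draws random weights $w_i\ge0$, about $r$ of which are nonzero, and returns

$$\hat\beta=\frac{A^T\hat z}{\lambda},\qquad \hat z=\lambda\hat M^{-1}y,\qquad \hat M=\sum_{i=1}^pw_iA_iA_i^T+\lambda I. \tag{1.2}$$

The natural scale for $r$ is given by the ridge leverage scores and their sum, the effective dimension:

$$\tau_i=A_i^TM^{-1}A_i,\qquad d=\sum_{i=1}^p\tau_i. \tag{1.3}$$

Chowdhury et al. [2] analyzed (1.2) through a spectral approximation of $M$, using at least of order $d\log d$ features. Li and Niu [1] followed the optimal subsampling approach [4]. They linearized the estimator, minimized a trace criterion for the resulting variance, and obtained

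$$\pi_i^{OPL}\propto|\hat\beta_{rls(i)}|\,\|A_i\|_2. \tag{1.4}$$

Recently, Ma et al. [3] derived the related rule $\pi_i\propto|\hat\beta_{rls(i)}|\sqrt{\tau_i}$. They also removed the logarithm from the sample size, at the price of a factor $(1+\|A\|_2^2/\lambda)^2$.

These results do not determine the error, or the best probabilities, when $r$ is a small multiple of $d$. In that range $\hat M$ need not be close to $M$, and every order in the expansion of $\hat M^{-1}$ can contribute. Precise high-dimensional results exist for sketches that are asymptotically free from the data [6, 7], for uniform subsampling [8], and for data selection with Gaussian covariates [9]. For non-uniform sampling from a fixed matrix, the closest work is that of Niu et al. [10]; see also [11]. They identify and correct the bias of $\hat M^{-1}$ when $r$ is at least of order $d\log d$.

This paper develops optimal subsampling for fixed designs down to $r=(1+\eta)d$, for any fixed $\eta>0$. The accuracy of the theory depends on the design through one number,

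$$\theta=\max_{a\ne0}\frac{\sum_{i=1}^p(A_i^Ta)^4/\tau_i}{(a^TMa)^2}. \tag{1.5}$$

Every design has $\theta\le1$. Suppose that $\theta\log^2r\to0$, that feature $i$ is kept independently with probability at least $\tau_i/\alpha$ for a fixed $\alpha<1$, and that the weights are those of (2.1) below. We prove the following.

- The squared error concentrates on an explicit rational function of the probabilities (Theorem 2.1).
- On probabilities at most $1/2$, this function is convex. Its minimizer has the form (1.4), suitably truncated, after each of the two factors is corrected by solving a linear system (Theorem 2.2).
- With high probability, $\hat M\succeq[(1-\sqrt\alpha)^2-o(1)]M$ (Theorem 2.3).
- The iterated estimator has an explicit contraction factor. For ridge leverage probabilities, the factor for the squared error is at most $d/r+o(1)$, whatever the condition number (Theorem 3.1).

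The proof treats $\hat M$ as an operator on polynomials in the sampling indicators. On polynomials of low degree, the part that raises the degree behaves like a creation operator of free probability [16]. Bounding crossing terms to obtain such behavior is an idea from [17, 18], and we pass from polynomials to probabilities by the method of Combes and Thomas [19]. The weights and the error formula correspond to the coherent potential approximation and its vertex correction in physics [14, 15].

Section 2 gives the sampling algorithm, its error and the optimal probabilities. Section 3 treats the iterative algorithm, and Section 4 contains two examples. The main proofs are in the appendices.

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\preceq$ for the positive semidefinite order, and $1_{\mathcal E}$ for the indicator of an event. The size of the response is measured by

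$$\|y\|_*^2=y^TM^{-1}y=\|\hat\beta_{rls}\|_2^2+\lambda^{-1}\|y-A\hat\beta_{rls}\|_2^2.$$

All probabilities refer to the subsampling, with $(A,y)$ fixed. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change between occurrences.

## 2. Optimal Subsampling

### 2.1 Algorithm and Optimal Subsampling Probabilities

We use Poisson sampling, in which features are included independently. See [5] for a comparison with sampling with replacement.

**Algorithm 1** (Bias-corrected feature subsampling).

**Input:** $y$, $A$, $\lambda$, and probabilities $q_i\in(\tau_i,1]$ with $\sum_iq_i=r$.

1. Draw independent variables $\xi_i\sim\mathrm{Bernoulli}(q_i)$.
2. Set
$$w_i=\xi_i\omega_i,\qquad \omega_i=\frac{1-\tau_i}{q_i-\tau_i}. \tag{2.1}$$
3. Return $\hat z$ and $\hat\beta$ from (1.2).

**Remark 2.1.** The weights (2.1) are a Poisson version of the weights $1/(r\pi_i-\tau_i)$ in [10]. Any other positive weights $\omega_i$ amount to running Algorithm 1 on a rescaled design. Indeed, Brouwer's theorem on $\prod_i[0,q_i\omega_i]$ gives a solution of

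$$\vartheta_i=\frac{q_i\omega_i}{1+(1-q_i)\omega_i\kappa_i},\qquad \kappa_i=A_i^T\Big(\lambda I+\sum_{j\ne i}\vartheta_jA_jA_j^T\Big)^{-1}A_i.$$

The columns $\sqrt{\vartheta_i}A_i$ have ridge leverage scores $\tau_i'=q_i\omega_i\kappa_i/(1+\omega_i\kappa_i)<q_i$, and $\omega_i=\vartheta_i(1-\tau_i')/(q_i-\tau_i')$. Thus requiring $\vartheta_i=1$ for all $i$ forces both $q_i>\tau_i$ and (2.1). The usual weights $1/q_i$ give $\vartheta_i<1$ whenever $q_i<1$.

Let $J=\{i:q_i<1\}$. The analysis uses the following condition.

**Condition 2.1.** For some $\alpha\in(0,1)$ and $\mu\in(0,1]$,

$$\tau_i\le\alpha q_i\quad\text{for all } i\in J, \tag{2.2}$$

$$\sum_{i\in J}\frac{(A_i^Ta)^4}{q_i}\le\mu^2(a^TMa)^2\quad\text{for all } a\in\mathbb R^n. \tag{2.3}$$

**Remark 2.2.** Inequality (2.2) implies (2.3) with $\mu^2=\theta\max_{i\in J}\tau_i/q_i\le\theta$. So $\mu$ is small if the oversampling is heavy or if $\theta$ is small. If $i$ is drawn with probability $\tau_i/d$, then $\theta d$ is the largest fourth moment of $\sqrt{d/\tau_i}\,M^{-1/2}A_i$ in a unit direction. Taking $a=M^{-1}A_i$ in (1.5) shows that $\tau_i\le\theta$.

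**Remark 2.3.** There is a simple sufficient condition for small $\theta$. Put $P=A^TM^{-1}A$. If $\tau_i\le\epsilon$ and $|P_{ij}|\le\epsilon\sqrt{\tau_i\tau_j}$ for all $i\ne j$, then $\theta\le4\epsilon$.

To see this, let $a^TMa=1$, $t_i=(A_i^Ta)^2/\tau_i\le1$ and $S=\{i:t_i>2\epsilon\}$. Gershgorin's theorem gives $\sum_St_i\le1+\epsilon|S|$, and hence $\sum_St_i\le2$. Since $\sum_i\tau_it_i\le1$, we get $\sum_i\tau_it_i^2\le2\epsilon+2\epsilon$.

As in L-optimal design, we fix a matrix $L$, normalized so that $L^TL\preceq M$, and consider the loss

$$\ell=\lambda^{-2}\|L(\hat z-\hat z^*)\|_2^2. \tag{2.4}$$

The choice $L=A^T$ gives $\|\hat\beta-\hat\beta_{rls}\|_2^2$. The choice $L\propto M$ is the criterion behind (1.4), and $L=M^{1/2}$ gives the criterion of [3]. Define

$$b_i=\hat\beta_{rls(i)}^2,\qquad g_i=\|LM^{-1}A_i\|_2^2,\qquad B_{ij}=P_{ij}^2,\qquad v_i=\frac{1-q_i}{q_i(1-\tau_i)^2}, \tag{2.5}$$

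and let $V=\mathrm{diag}(v_i)$. The quantity that governs the error is

$$\mathcal R(q)=b^TV(I-BV)^{-1}g=\sum_{k\ge1}b^TV(BV)^{k-1}g. \tag{2.6}$$

Apart from the factors $(1-\tau_i)^{-2}$, its first term $\sum_iv_ib_ig_i$ is the classical first-order variance.

Put $\bar\alpha=\max_iv_i\tau_i$ and $\sigma^2=\sum_iv_i\tau_ib_i$. Condition 2.1 gives $\tau_i\le\mu$ on $J$, so $\bar\alpha\le\alpha/(1-\mu)^2<1$ for small $\mu$. We have $g_i\le\tau_i$, and $P^2\preceq P$ gives $\sum_jB_{ij}\le\tau_i$. Hence $BV\tau\le\bar\alpha\tau$ entrywise. When $\bar\alpha<1$, the series (2.6) therefore converges, and

$$(I-BV)^{-1}g\le\frac{\tau}{1-\bar\alpha},\qquad \mathcal R(q)\le\frac{\sigma^2}{1-\bar\alpha}\le\frac{\bar\alpha}{1-\bar\alpha}\|\hat\beta_{rls}\|_2^2. \tag{2.7}$$

**Theorem 2.1.** Suppose that Condition 2.1 holds with $\mu\le c/\log(2+r)$. For Algorithm 1, the event
$$\mathcal E=\{\hat M\succeq\tfrac12(1-\sqrt\alpha)^2M\}$$
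has probability at least $1-Ce^{-c/\mu}$. Moreover, for every $y$ and every $L$ with $L^TL\preceq M$,

$$\lambda^{-1}\big\|\mathrm E[1_{\mathcal E}M^{1/2}(\hat z-\hat z^*)]\big\|_2\le C\mu\sigma+Ce^{-c/\mu}\|y\|_*, \tag{2.8}$$

$$\big|\mathrm E[1_{\mathcal E}\ell]-\mathcal R(q)\big|\le C\mu\sigma^2+Ce^{-c/\mu}\|y\|_*^2, \tag{2.9}$$

$$\mathrm E\big[1_{\mathcal E}\,|\ell-\mathcal R(q)|\big]\le C\mu\|y\|_*^2. \tag{2.10}$$

The constants do not depend on $n$, $p$, $\lambda$ or the singular values of $A$. For $L=M^{1/2}$ we have $\sigma^2\le\mathcal R(q)$, so the first term on the right of (2.9) is a relative error of order $\mu$.

We next minimize $\mathcal R$ over

$$\mathcal Q=\Big\{q:\ \tau_i/\alpha\le q_i\le\tfrac12,\ \ \sum_{i=1}^pq_i=r\Big\}. \tag{2.11}$$

The cap $1/2$ is imposed to make the problem convex.

**Theorem 2.2.** Suppose that $\mathcal Q$ is nonempty and $\theta<1-\sqrt\alpha$. Then $\mathcal R$ is convex on $\mathcal Q$. If $B$ is irreducible and $b,g\ne0$, its minimizer $q^{opt}$ is unique. It is the only $q\in\mathcal Q$ for which there is a $\gamma>0$ such that

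$$q_i=\min\left\{\frac12,\ \max\left\{\frac{\tau_i}{\alpha},\ \gamma\,\frac{\sqrt{\bar b_i\,\bar g_i}}{1-\tau_i}\right\}\right\},\qquad i=1,\dots,p, \tag{2.12}$$

where $\bar b$ and $\bar g$ solve

$$\bar b=b+BV\bar b,\qquad \bar g=g+BV\bar g.$$

Combining (2.10) with Remark 2.2 gives optimality for the actual loss.

**Corollary 2.1.** Consider a sequence of problems with $\alpha$ fixed and $\theta\log^2(2+r)\to0$. Let $q^{opt}$ minimize $\mathcal R$ on $\mathcal Q$, and let $q\in\mathcal Q$ be arbitrary. The corresponding losses of Algorithm 1 satisfy

$$\ell(q^{opt})=\min_{\mathcal Q}\mathcal R+O_p(\sqrt\theta)\|y\|_*^2\le\ell(q)+O_p(\sqrt\theta)\|y\|_*^2.$$

**Remark 2.4.** If $B$ is dropped and $L\propto M$, the square root in (2.12) reduces to (1.4). The added term $(BV\bar b)_i$ is the value of (2.6) for the loss $(\hat\beta_i-\hat\beta_{rls(i)})^2$. A feature whose coefficient is zero can thus deserve a large probability, because it transmits the errors made on other features.

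**Remark 2.5.** When all $q_i$ are small, $v_i$ is close to $1/q_i$. With this replacement, the design problem becomes one of matrix balancing [20]. Under the assumptions of Theorem 2.2, put $\Gamma=B+\epsilon^{-2}bg^T$. Then $b^T(\mathrm{diag}(q)-B)^{-1}g\le\epsilon^2$ if and only if $\Gamma s\le\mathrm{diag}(q)s$ for some positive vector $s$. For one direction take $s=(\mathrm{diag}(q)-B)^{-1}b$, and for the other use that this inverse is entrywise nonnegative. Ignoring the cap, the least size that achieves $\epsilon^2$ is therefore

$$\min_{s>0}\ \sum_i\max\Big\{\frac{\tau_i}{\alpha},\ \sum_j\Gamma_{ij}\frac{s_j}{s_i}\Big\}.$$

### 2.2 Error Analysis for Algorithm 1

The condition number is absent from Theorem 2.1 because of the following spectral bound.

**Theorem 2.3.** Suppose that Condition 2.1 holds, and let $0<\epsilon<(1-\sqrt\alpha)^2$. Use either the weights (2.1) or the weights $\omega_i=1/q_i$. Then

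$$\hat M\succeq\big[(1-\sqrt\alpha)^2-\epsilon\big]M$$

with probability at least $1-C'd\,e^{-c'/\mu}$, where $c',C'>0$ depend only on $\alpha$ and $\epsilon$.

**Remark 2.6.** For $q_i=r\tau_i/d$, the constant is $(1-\sqrt{d/r})^2$, the Bai–Yin edge for matrices with independent entries [12]. The fourth-moment bound of Oliveira [13] needs a sample size of the order of the dimension times the kurtosis. Theorem 2.3 allows fourth moments up to $o(d/\log^2d)$ at any fixed ratio $r/d>1$.

Inequalities (2.7) and (2.9) also give an estimation error bound.

**Corollary 2.2.** Under the assumptions of Theorem 2.1,

$$\mathrm E\big[1_{\mathcal E}\|\hat\beta-\hat\beta_{rls}\|_2^2\big]\le\Big(\frac{\alpha}{1-\alpha}+C\mu\Big)\|\hat\beta_{rls}\|_2^2+Ce^{-c/\mu}\|y\|_*^2.$$

For ridge leverage probabilities, the leading constant is $d/(r-d)$.

## 3. Two Step Iterative Algorithm

The optimal probabilities depend on the unknown $\hat\beta_{rls}$. Following [1], we replace it by a pilot estimate and iterate on the residual. We add an exact line search, whose product with $M$ also updates the residual. In this section $L=M^{1/2}$.

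**Algorithm 2** (Two step iteration).

**Step 1.** Form a positive definite pilot approximation $\widetilde M$ of $M$, for example from a subsample.

**Step 2.** Set $\hat z_0=0$. For $t=1,\dots,m$:

1. Compute $y_t=y-M\hat z_{t-1}/\lambda$, and stop if $y_t=0$.
2. Put $\widetilde\beta_t=A^T\widetilde M^{-1}y_t$. Let $q^{(t)}$ minimize (2.6) over $\mathcal Q$, with $b_i=\widetilde\beta_{t(i)}^2$.
3. Let $\hat w_t$ be the dual output of Algorithm 1 for $y_t$ and $q^{(t)}$, using fresh randomness.
4. Set $\hat z_t=\hat z_{t-1}+\dfrac{\lambda\,\hat w_t^Ty_t}{\hat w_t^TM\hat w_t}\,\hat w_t$.

Return $\hat\beta_m=A^T\hat z_m/\lambda$, where $\hat z_m$ is the last iterate.

Let $e_t=\|M^{1/2}(\hat z_t-\hat z^*)\|_2/\lambda$, and let $\mathcal R_t$ denote (2.6) for the true solution $A^TM^{-1}y_t$ of the residual problem. Put

$$\varrho_t=\frac{\mathcal R_t(q^{(t)})}{e_{t-1}^2},\qquad \varrho_t^{opt}=\frac{\min_{\mathcal Q}\mathcal R_t}{e_{t-1}^2}.$$

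**Theorem 3.1.** Suppose that $\mathcal Q$ is nonempty and $\theta\le c/\log^2(2+r)$. Conditionally on the pilot and the earlier iterations,

$$\mathrm E\left|\frac{e_t^2}{e_{t-1}^2}-\frac{\varrho_t}{1+\varrho_t}\right|\le C\sqrt\theta. \tag{3.1}$$

Furthermore,

$$\sqrt{\varrho_t}\le\sqrt{\varrho_t^{opt}}+C\,\frac{\|\widetilde\beta_t-A^TM^{-1}y_t\|_2}{e_{t-1}}, \tag{3.2}$$

and, for every pilot,

$$\mathrm E\|\hat\beta_m-\hat\beta_{rls}\|_2^2\le(\alpha+C\sqrt\theta)^m\|y\|_*^2. \tag{3.3}$$

**Remark 3.1.** If $\alpha=d/r$, then $\mathcal Q$ contains only the ridge leverage probabilities, and the rate in (3.3) is $d/r+C\sqrt\theta$. The corresponding bound in [3] holds for all designs and has rate $(1+\|A\|_2^2/\lambda)^2d/r$. Unlike the analysis in [1], (3.2) needs no lower bound on individual pilot coefficients.

**Remark 3.2.** We treat $\tau$ and $B$, which depend only on $A$ and $\lambda$, as given, and make no claim about the cost of computing them. The weights are stable under approximation. A small relative error $\epsilon$ in the scores changes $\hat M$ by a factor $1\pm C\epsilon$ in the semidefinite order. On $\mathcal E$, this changes $\hat\beta$ by at most $C\epsilon\|y\|_*$.

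## 4. Examples

### 4.1 Example 1: Failure of the First-order Criterion

Fix an integer $N\ge4$ and let $p=N2^n$. Index the columns by $j\in\{1,\dots,N\}$ and $\varepsilon\in\{\pm1\}^n$, and set

$$A_{j,\varepsilon}=p^{-1/2}\big(\sqrt N\,1_{\{j=1\}}\varepsilon_1,\ \varepsilon_2,\dots,\varepsilon_n\big)^T.$$

Take $y=(1,0,\dots,0)^T$, $r=2n$, $\alpha=1-1/N$ and $L=A^T$. Let $n\to\infty$ and $\lambda\to0$, so that $\|\hat\beta_{rls}\|_2\to1$.

**Theorem 4.1.** In this example, $\|\hat\beta-\hat\beta_{rls}\|_2^2$ is

1. $4N+1+o_p(1)$ for Poisson sampling with $q_i=r\pi_i^{OPL}$ and weights $1/q_i$;
2. $N/(2N-2)+o_p(1)$ for Algorithm 1, when $q$ minimizes the first-order variance over $\mathcal Q$;
3. at most $6/N+o_p(1)$ for Algorithm 1 with $q^{opt}$.

The first-order variances in the first two cases tend to $1/(2N)$ and $1/N$. The second case shows that correcting the weights and imposing a leverage floor does not make the first-order rule nearly optimal.

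### 4.2 Example 2: The Role of the Logarithm

Let $A$ be the direct sum of $\lceil e^{4k}\rceil$ copies of the $k\times2^k$ matrix whose columns are $2^{-k/2}\varepsilon$, $\varepsilon\in\{\pm1\}^k$. Then $AA^T=I$ and $\theta\le3/k$. Take $q_i=2k2^{-k}$, so that $r=2n$ and (2.2) holds with $\alpha=1/2$.

For large $k$, each block is missed with probability at least $e^{-3k}$. Hence some block is missed with probability tending to one, and $\hat M=\lambda I$ on that block. For $\lambda=1/n$ and $y=n^{-1/2}(1,\dots,1)^T$, the error diverges while $\mathcal R(q)$ stays bounded.

Thus $\theta=O(1/\log r)$ is not sufficient for our conclusions. We do not know whether $\theta=o(1/\log r)$ is.

## Appendix A. Proof of Theorem 2.1

We first whiten the problem. Put

$$x_i=M^{-1/2}A_i,\qquad u=M^{-1/2}y,\qquad H=M^{-1/2}L^TLM^{-1/2},$$

$$Z=M^{-1/2}\hat MM^{-1/2}=I+\sum_{i\in J}(w_i-1)x_ix_i^T,\qquad \hat u=Z^{-1}u.$$

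Then $\sum_{i=1}^px_ix_i^T\preceq I$, $x_i^Tx_j=P_{ij}$, $(x_i^Tu)^2=b_i$ and $\|u\|_2=\|y\|_*$. Also $0\preceq H\preceq I$, $x_i^THx_i=g_i$ and $\ell=(\hat u-u)^TH(\hat u-u)$.

In this appendix, sums over features run over $J$ unless indicated otherwise. Let $\zeta_i=\xi_i/q_i-1$ and $\nu_i=\mathrm E\zeta_i^2=(1-q_i)/q_i$. By (2.3) and the Cauchy–Schwarz inequality,

$$\sum_i\frac{(x_i^Ta)^2(x_i^Ta')^2}{q_i}\le\mu^2\|a\|_2^2\|a'\|_2^2\quad\text{for all } a,a'. \tag{A.1}$$

Taking $a=a'=x_i$, and using (2.2), gives

$$\tau_i\le\mu,\qquad \nu_i\tau_i^2\le\mu^2,\qquad \nu_i\tau_i\le\alpha\qquad(i\in J). \tag{A.2}$$

Let $\mathcal H$ be the finite-dimensional space of $\mathbb R^n$-valued functions of $(\xi_i)_{i\in J}$, with inner product $\langle\phi,\phi'\rangle=\mathrm E\,\phi^T\phi'$. We write $\|\cdot\|$ for the $L^2$ norm of vector or scalar functions. The space is the orthogonal sum of the spaces $\mathcal H_k$ spanned by $a\prod_{i\in S}\zeta_i$, with $a\in\mathbb R^n$ and $|S|=k$. Write $\mathcal H_{\le k}=\mathcal H_0\oplus\dots\oplus\mathcal H_k$.

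Every $\phi$ has a unique representation $\phi=\mathrm E_i\phi+\zeta_i\partial_i\phi$ in which neither $\mathrm E_i\phi$ nor $\partial_i\phi$ depends on $\xi_i$. Here $\mathrm E_i$ averages over $\xi_i$. Expanding in monomials gives

$$\sum_i\nu_i\|\partial_i\phi\|^2=k\|\phi\|^2\qquad(\phi\in\mathcal H_k). \tag{A.3}$$

For coefficients $0\le s_i\le\bar s$, define

$$\mathcal U_s\phi=\sum_is_i\zeta_i\,x_ix_i^T\mathrm E_i\phi,\qquad \mathcal T_s(W)=\sum_is_i^2\nu_i(x_i^TWx_i)\,x_ix_i^T.$$

The operator $\mathcal U_s$ maps $\mathcal H_k$ into $\mathcal H_{k+1}$. The map $\mathcal T_s$ preserves the semidefinite order, and $\mathcal T_s(I)\preceq\bar s^2\alpha I$.

We need four lemmas. The first three use only Condition 2.1.

**Lemma A.1.** For $\phi\in\mathcal H_k$ and a deterministic matrix $W\succeq0$,

$$\big|\langle\mathcal U_s\phi,W\mathcal U_s\phi\rangle-\langle\phi,\mathcal T_s(W)\phi\rangle\big|\le2\bar s^2k\mu\|W\|_2\|\phi\|^2. \tag{A.4}$$

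Consequently,

$$\|\mathcal U_s\phi\|^2\le\bar s^2(\alpha+2k\mu)\|\phi\|^2\qquad(\phi\in\mathcal H_{\le k}). \tag{A.5}$$

*Proof.* By scaling, assume $\bar s=\|W\|_2=\|\phi\|=1$. With $h_i=x_i^T\mathrm E_i\phi$,

$$\langle\mathcal U_s\phi,W\mathcal U_s\phi\rangle=\sum_{i,j}s_is_j(x_i^TWx_j)\,\mathrm E[\zeta_i\zeta_jh_ih_j].$$

For $i=j$, the expectation is $\nu_i\|h_i\|^2=\nu_i\|x_i^T\phi\|^2-\nu_i^2\|x_i^T\partial_i\phi\|^2$. By (A.2) and (A.3), the diagonal terms differ from $\langle\phi,\mathcal T_s(W)\phi\rangle$ by at most $\sum_i\nu_i^2\tau_i^2\|\partial_i\phi\|^2\le k\mu^2$.

For $i\ne j$, averaging first over $\xi_i$ and $\xi_j$ gives

$$\mathrm E[\zeta_i\zeta_jh_ih_j]=\nu_i\nu_j\,\mathrm E[\partial_ih_j\,\partial_jh_i].$$

Since $\partial_ih_j=\mathrm E_j(x_j^T\partial_i\phi)$, we have $\|\partial_ih_j\|\le\|x_j^T\partial_i\phi\|$. The off-diagonal sum is therefore bounded in absolute value by

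$$\Big(\sum_{i,j}\nu_i^2\nu_j(x_j^TWx_i)^2\|x_j^T\partial_i\phi\|^2\Big)^{1/2}\Big(\sum_{i,j}\nu_j\|x_i^T\partial_j\phi\|^2\Big)^{1/2}.$$

In the first sum, apply (A.1) pointwise to the index $j$, with $a=Wx_i$ and $a'=\partial_i\phi$. This bounds the sum by $\mu^2\sum_i\nu_i^2\tau_i\|\partial_i\phi\|^2\le k\mu^2$. The second sum is at most $\sum_j\nu_j\|\partial_j\phi\|^2=k$. This proves (A.4).

For (A.5), take $W=I$ and note that components of different degrees have orthogonal images. ∎

In the next two lemmas, the weights may be any numbers with $1\le q_i\omega_i\le\Lambda:=1/(1-\alpha)$ on $J$ and $\omega_i=1$ off $J$. This includes (2.1) and $\omega_i=1/q_i$. We regard multiplication by $Z$ as a self-adjoint operator on $\mathcal H$.

**Lemma A.2.** For $\phi\in\mathcal H_{\le k}$,

$$\langle\phi,Z\phi\rangle^{1/2}\ge\big(1-\sqrt{\alpha+2k\mu}-k\mu\big)\|\phi\|.$$

*Proof.* Since $Z$ increases with the weights, we may take $\omega_i=1/q_i$. Put $N_0=I-\sum_ix_ix_i^T\succeq0$. Let $\phi^i=\mathrm E_i\phi+\nu_i\partial_i\phi$ be the value of $\phi$ at $\xi_i=1$. Then

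$$\langle\phi,Z\phi\rangle=\langle\phi,N_0\phi\rangle+\sum_i\|x_i^T\phi^i\|^2,\qquad \|\phi\|^2=\langle\phi,N_0\phi\rangle+\sum_i\|x_i^T\phi\|^2.$$

The Cauchy–Schwarz inequality gives

$$\begin{aligned}
\langle\phi,Z\phi\rangle^{1/2}\|\phi\|&\ge\langle\phi,N_0\phi\rangle+\sum_i\mathrm E[(x_i^T\phi^i)(x_i^T\phi)]\\
&=\|\phi\|^2+\langle\phi,\mathcal U_{\mathbf 1}\phi\rangle-\sum_i\nu_i\|x_i^T\partial_i\phi\|^2,
\end{aligned}$$

where $\mathcal U_{\mathbf 1}$ has all coefficients equal to one. The middle term is controlled by (A.5). The last sum is at most $k\mu\|\phi\|^2$ by (A.2) and (A.3). ∎

Fix $0<\epsilon<(1-\sqrt\alpha)^2$ and put $\kappa=(1-\sqrt\alpha)^2-\epsilon$. Choose $c_1=c_1(\alpha,\epsilon)>0$ so that

$$1-\sqrt{\alpha+2c_1}-c_1\ge\sqrt{\kappa+\epsilon/2},\qquad \alpha+2c_1\le\frac{1+\alpha}2.$$

Set $k_0=\lfloor c_1/\mu\rfloor$ and $K=\lfloor k_0/2\rfloor$. Let $\Pi$ be the random projection onto the eigenvectors of $Z$ with eigenvalues below $\kappa$.

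**Lemma A.3.** There are $c',C'>0$, depending only on $\alpha$ and $\epsilon$, such that

$$\|\Pi\phi\|\le C'e^{-c'/\mu}\|\phi\|\quad(\phi\in\mathcal H_{\le K}),\qquad \Pr(\Pi\ne0)\le C'd\,e^{-c'/\mu}.$$

*Proof.* Multiplication by $Z$ changes the degree by at most one. Because $\zeta_i^2$ is affine in $\zeta_i$, the part that raises the degree is $\mathcal U_s$ with $s_i=q_i\omega_i$. By (A.5), its norm on $\mathcal H_{\le k_0}$ is at most $\Lambda$.

Let $\widetilde Z$ and $\widetilde{\mathcal U}$ be the compressions of $Z$ and $\mathcal U_s$ to $\mathcal H_{\le k_0}$. Lemma A.2 gives $\widetilde Z\succeq(\kappa+\epsilon/2)I$. Choose $\gamma>0$ with $2\Lambda(\cosh\gamma-1)=\epsilon/4$, and let $D$ multiply $\mathcal H_k$ by $e^{\gamma k}$. The symmetric part of $D\widetilde ZD^{-1}$ is

$$\widetilde Z+(\cosh\gamma-1)(\widetilde{\mathcal U}+\widetilde{\mathcal U}^*)\succeq(\kappa+\epsilon/4)I.$$

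Hence $\|De^{-t\widetilde Z}\phi\|\le e^{-t(\kappa+\epsilon/4)}\|D\phi\|$ for $t\ge0$.

On $\mathcal H_{\le k_0}$, the operator $Z-\widetilde Z$ applies $\mathcal U_s$ to the component of degree $k_0$. For $\phi\in\mathcal H_{\le K}$, it follows that

$$\|(Z-\widetilde Z)e^{-t\widetilde Z}\phi\|\le\Lambda e^{-\gamma k_0/2}e^{-t(\kappa+\epsilon/4)}\|\phi\|.$$

The operator $\Pi e^{tZ}$ has norm at most $e^{t\kappa}$, so $\Pi e^{tZ}e^{-t\widetilde Z}\phi\to0$ as $t\to\infty$. Integrating its derivative gives

$$\Pi\phi=-\int_0^\infty\Pi e^{tZ}(Z-\widetilde Z)e^{-t\widetilde Z}\phi\,dt.$$

Thus $\|\Pi\phi\|\le(4\Lambda/\epsilon)e^{-\gamma k_0/2}\|\phi\|$, which is the first claim.

For the second, put $G=\sum_{i=1}^px_ix_i^T$. Since $Z\succeq I-G$, the event $\Pi\ne0$ implies $\mathrm{tr}(\Pi G)\ge1-\kappa\ge\epsilon$. Now $\mathrm E\,\mathrm{tr}(\Pi G)=\sum_{i=1}^p\|\Pi x_i\|^2$. Apply the first claim to the constant functions $x_i$, and then Markov's inequality. ∎

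From now on, use the weights (2.1), take $\epsilon=\kappa=\frac12(1-\sqrt\alpha)^2$, and assume that $\mu\le c$. Then $\mathcal E=\{\Pi=0\}$. Define $R=Z^{-1}(I-\Pi)$, so that $\|R\|_2\le1/\kappa$ always and $Ru=\hat u$ on $\mathcal E$.

Take $s_i=1/(1-\tau_i)$ and abbreviate $\mathcal U=\mathcal U_s$ and $\mathcal T=\mathcal T_s$. Note that $s_i^2\nu_i=v_i$. Our approximation to $\hat u$ is

$$\psi=\sum_{k=0}^K\psi_k,\qquad \psi_k=(-\mathcal U)^ku\in\mathcal H_k.$$

Put $\rho=(3+\alpha)/4<1$. We have $\|\psi_1\|^2=u^T\mathcal T(I)u=\sigma^2$. For small $c$, (A.5) gives

$$\mathcal T(I)\preceq\rho I,\qquad \|\psi_k\|^2\le\rho^{k-1}\sigma^2\quad(1\le k\le K). \tag{A.6}$$

In particular, $\sigma\le\|u\|_2$ and $\|\psi-u\|\le C\sigma$.

**Lemma A.4.** We have $\|Ru-\psi\|\le C\mu\sigma+Ce^{-c/\mu}\|u\|_2$.

*Proof.* Checking the two values of $\xi_i$ shows that the weights (2.1) satisfy

$$(w_i-1)(1-\tau_is_i\zeta_i)=s_i\zeta_i. \tag{A.7}$$

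Let $h_{k,i}=x_i^T\mathrm E_i\psi_k$, so that $\psi_{k+1}=-\sum_js_j\zeta_jh_{k,j}x_j$. Separating the dependence on $\xi_i$ gives

$$x_i^T\psi_{k+1}=h_{k+1,i}-\tau_is_i\zeta_ih_{k,i}-\zeta_i\eta_{k,i},\qquad \eta_{k,i}=\sum_{j\ne i}P_{ij}s_j\zeta_j\,\partial_ih_{k,j}.$$

Summing over $k$, we obtain

$$x_i^T\psi=(1-\tau_is_i\zeta_i)\sum_{k<K}h_{k,i}+f_i,\qquad f_i=h_{K,i}-\zeta_i\sum_{k<K}\eta_{k,i}.$$

Multiply by $(w_i-1)x_i$ and sum over $i$. By (A.7), the first terms add up to $u-\psi$. Therefore

$$Z\psi-u=\sum_i(w_i-1)f_ix_i.$$

We have $\sum_iw_ix_ix_i^T\preceq Z$, $RZR=R$ and $\sum_ix_ix_i^T\preceq I$. Treating the terms with $w_i$ and with $-1$ separately gives

$$\|R(Z\psi-u)\|^2\le2\kappa^{-2}\sum_i\mathrm E[(w_i+1)f_i^2].$$

Neither $h_{K,i}$ nor $\eta_{k,i}$ depends on $\xi_i$. Moreover, $\mathrm E(w_i+1)\le2\Lambda$ and $\mathrm E[(w_i+1)\zeta_i^2]\le2\Lambda\nu_i/q_i$. The function $\eta_{k,i}$ is homogeneous of degree $k$, and $\eta_{0,i}=0$. Hence

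$$\|R(Z\psi-u)\|^2\le C\sum_i\|h_{K,i}\|^2+C\sum_{1\le k<K}\sum_i\frac{\nu_i}{q_i}\|\eta_{k,i}\|^2. \tag{A.8}$$

The first sum is at most $\|\psi_K\|^2\le C\mu^2\sigma^2$, since $K$ is of order $1/\mu$.

Each monomial of $\eta_{k,i}$ arises from at most $k$ indices $j$. The Cauchy–Schwarz inequality and (A.1) thus give

$$\|\eta_{k,i}\|^2\le Ck\sum_j\nu_j(x_j^Tx_i)^2\|x_j^T\partial_i\psi_k\|^2\le Ck\mu^2\tau_i\|\partial_i\psi_k\|^2.$$

By (2.2), (A.3) and (A.6), the double sum in (A.8) is at most $C\mu^2\sum_kk^2\|\psi_k\|^2\le C\mu^2\sigma^2$.

Finally, $\psi-Ru=\Pi\psi+R(Z\psi-u)$, and Lemma A.3 bounds $\|\Pi\psi\|$ by $Ce^{-c/\mu}\|u\|_2$. ∎

**Proof of Theorem 2.1.** Since $d\le r$ and $\mu\le c/\log(2+r)$, Lemma A.3 gives, for small $c$,

$$(1+r)\Pr(\mathcal E^c)\le Ce^{-c/\mu}. \tag{A.9}$$

We have $\mathrm E\psi=u$, and $\|Ru-u\|_2\le C\|u\|_2$ always. So (2.8) follows from Lemma A.4 and (A.9).

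Next we compute the second moment. For $1\le k\le K$, apply (A.4) to $\psi_j$ with $W=\mathcal T^{k-1-j}(H)$, for $j=0,\dots,k-1$. Using (A.6),

$$\big|\langle\psi_k,H\psi_k\rangle-u^T\mathcal T^k(H)u\big|\le C\mu\sum_{j=1}^{k-1}j\rho^{k-1-j}\|\psi_j\|^2\le C\mu k^2\rho^k\sigma^2.$$

Induction on $k$ shows that $\mathcal T^k(H)=\sum_i[V(BV)^{k-1}g]_i\,x_ix_i^T$. Hence

$$\mathcal R(q)=\sum_{k\ge1}u^T\mathcal T^k(H)u, \tag{A.10}$$

and the $k$-th term is at most $\rho^{k-1}\sigma^2$. Different degrees are orthogonal, so

$$\big|\,\|H^{1/2}(\psi-u)\|^2-\mathcal R(q)\big|\le C\mu\sigma^2.$$

By Lemma A.4 and $\|\psi-u\|\le C\sigma$, replacing $\psi$ by $Ru$ costs at most $C\mu\sigma^2+Ce^{-c/\mu}\|u\|_2^2$. Restricting to $\mathcal E$ costs at most $C\Pr(\mathcal E^c)\|u\|_2^2$. This proves (2.9).

It remains to prove concentration. Normalize $\|u\|_2=1$. Let $f(a)$ be either $(a-u)^TH(a-u)$ or $u^T(a-u)$, and put $F=1_{\mathcal E}f(\hat u)$, so that $|F|\le C$. Let $F_i$ be the value of $F$ after $\xi_i$ is flipped. The Efron–Stein inequality [21] states that

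$$\mathrm{Var}\,F\le\sum_iq_i(1-q_i)\,\mathrm E(F-F_i)^2.$$

Suppose first that both configurations lie in $\mathcal E$, and let $Z'=Z\pm\omega_ix_ix_i^T$ be the flipped matrix. The resolvent identity gives

$$Z'^{-1}u-\hat u=-\chi_i(x_i^T\hat u)Z^{-1}x_i,\qquad \chi_i=\pm\omega_i-\omega_i^2x_i^TZ'^{-1}x_i.$$

Here $|\chi_i|\le C/q_i$, because $\omega_i\le\Lambda/q_i$ and $\tau_i\le q_i$. Expanding the quadratic $f$, we get

$$|F-F_i|\le\frac C{q_i}\big[(x_i^T\hat u)^2+(x_i^Ta')^2\big],\qquad a'=Z^{-1}\nabla f(\hat u).$$

On $\mathcal E$, the vectors $\hat u$ and $a'$ are bounded, and they are the same for every $i$. By (A.1), these configurations contribute at most $C\mu^2$.

The event $\mathcal E$ is increasing in each $\xi_i$. If exactly one of the two configurations lies in $\mathcal E$, the one with $\xi_i=0$ therefore lies outside it. Such pairs contribute at most $C\sum_iq_i\Pr(\mathcal E^c)$. Together with (A.9), this yields

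$$\mathrm{Var}\,F\le C\mu^2. \tag{A.11}$$

Combining (A.11) with (2.9) proves (2.10). ∎

## Appendix B. Proof of Theorem 2.2

On $\mathcal Q$ we have $\bar\alpha\le\alpha/(1-\theta)^2<1$. Thus $\mathcal R$ is a convergent sum of the nonnegative terms

$$b_{i_1}B_{i_1i_2}\cdots B_{i_{k-1}i_k}g_{i_k}\exp\Big(\sum_{l=1}^k\log v_{i_l}\Big).$$

The second derivative of $\log v_i$ in $q_i$ is $q_i^{-2}-(1-q_i)^{-2}$. So $\log v_i$ is strictly convex on $(0,1/2]$, and $\mathcal R$ is convex.

Now let $B$ be irreducible and $b,g\ne0$. Every index then occurs in a term with a positive coefficient, so $\mathcal R$ is strictly convex. It has a unique minimizer on the compact set $\mathcal Q$. Irreducibility also makes $\bar b$ and $\bar g$ positive.

Differentiating $\mathcal R=b^T(V^{-1}-B)^{-1}g$ gives $\partial\mathcal R/\partial v_i=\bar b_i\bar g_i$, and therefore

$$-\frac{\partial\mathcal R}{\partial q_i}=\frac{\bar b_i\bar g_i}{q_i^2(1-\tau_i)^2}>0.$$

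The constraints are linear, so the Karush–Kuhn–Tucker conditions are necessary and sufficient. They require a multiplier such that this quantity is at least the multiplier whenever $q_i>\tau_i/\alpha$, and at most the multiplier whenever $q_i<1/2$. The multiplier can be taken positive. Writing it as $\gamma^{-2}$ gives (2.12). ∎

## Appendix C. Proof of Theorem 2.3

Both choices of weights satisfy $1\le q_i\omega_i\le1/(1-\alpha)$ on $J$ and $\omega_i=1$ off $J$. The asserted matrix inequality is the event $\Pi=0$, so the theorem follows from Lemma A.3. ∎

## Appendix D. Proof of Theorem 3.1

Condition on the past. By Remark 2.2, $q^{(t)}$ satisfies Condition 2.1 with $\mu=\sqrt\theta$. Use the notation of Appendix A for the response $y_t/e_{t-1}$, so that $\|u\|_2=1$.

Put $s=u^T(\hat u-u)$ and $\ell=\|\hat u-u\|_2^2$. The line search projects $u$ onto the line through $\hat u$. Hence

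$$\frac{e_t^2}{e_{t-1}^2}=1-\frac{(u^T\hat u)^2}{\|\hat u\|_2^2}=\frac{\ell-s^2}{1+2s+\ell}.$$

This ratio lies in $[0,1]$, and the last expression is Lipschitz on $\{|s|\le1/4,\ \ell\ge0\}$. Its distance from $\varrho_t/(1+\varrho_t)$ is therefore at most $\min\{1,\,C|s|+C|\ell-\varrho_t|\}$. By (2.8) and (A.11), $\mathrm E[1_{\mathcal E}|s|]\le C\mu$. Together with (2.10) and (A.9), this proves (3.1).

By (2.7),
$$\frac{\varrho_t}{1+\varrho_t}\le\bar\alpha\le\frac{\alpha}{(1-\theta)^2}.$$
Iterating (3.1) now proves (3.3), because $e_0=\|y\|_*$ and $\|\hat\beta_m-\hat\beta_{rls}\|_2\le e_m$.

For a vector $\beta'$, let $\|\beta'\|_q^2$ denote (2.6) with $b_i=\beta_i'^2$. By (2.7), this defines a weighted Euclidean norm with $\|\beta'\|_q\le C\|\beta'\|_2$, uniformly on $\mathcal Q$. Write $\beta_t=A^TM^{-1}y_t$ and $\delta=\|\widetilde\beta_t-\beta_t\|_2$. For every $q\in\mathcal Q$,

$$\|\beta_t\|_{q^{(t)}}\le\|\widetilde\beta_t\|_{q^{(t)}}+C\delta\le\|\widetilde\beta_t\|_q+C\delta\le\|\beta_t\|_q+2C\delta.$$

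Minimizing over $q$ proves (3.2). ∎

## Appendix E. Proof of Theorem 4.1

Here $AA^T=I$ and $\tau_i=(1+o(1))n/p$. The fourth-moment bound $\mathrm E(\varepsilon^Ta)^4\le3\|a\|_2^4$ gives $\theta=O(1/n)$. By Theorem 2.1, the loss of Algorithm 1 is $\mathcal R(q)+o_p(1)$ for $q\in\mathcal Q$.

Suppose that $q$ is constant on the group $j=1$ and constant on its complement, with $\tau_i/q_i$ tending to $\alpha_1$ and $\alpha_0$, respectively. The budget $r=2n$ requires

$$\frac1{N\alpha_1}+\frac{1-1/N}{\alpha_0}=2.$$

By symmetry, $\mathcal T$ preserves matrices of the form $W=\mathrm{diag}(h_1,h_0I_{n-1})$. For these, $x_i^TWx_i=\tau_i\{h_0+o(\|W\|_2)\}$, and thus

$$\mathcal T(W)=h_0\,\mathrm{diag}(\alpha_1,\alpha_2I_{n-1})+o(\|W\|_2),\qquad \alpha_2=\frac{\alpha_1}N+\Big(1-\frac1N\Big)\alpha_0.$$

Since $H=I/(1+\lambda)$, (A.10) and dominated convergence give $\mathcal R(q)\to\alpha_1/(1-\alpha_2)$.

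*Part 2.* The coefficients $\hat\beta_{rls(i)}$ vanish off the first group. The first-order minimizer therefore gives the other groups their lower bound and spreads the remaining budget evenly over the first group. This means $\alpha_0=1-1/N$ and $\alpha_1=1/N$. The limit of $\mathcal R$ is $N/(2N-2)$.

*Part 3.* The choice $\alpha_1=2/N$ and $\alpha_0=\frac23(1-1/N)$ is feasible for large $n$. It has $\alpha_2\le2/3$, so its limit is at most $6/N$. The minimizer does at least as well.

*Part 1.* Only the first group is sampled, each column with probability $q=2n2^{-n}$. Let $A'$ consist of these columns multiplied by $\sqrt\vartheta$. Then

$$A'A'^T=\vartheta\,\mathrm{diag}(1,N^{-1}I_{n-1}).$$

Its ridge leverage scores have a common value $\tau'=(1+o(1))q/2$, uniformly for $\vartheta\in[1/4,1]$. By continuity we can choose $\vartheta=1/2+o(1)$ so that $\vartheta(1-\tau')/(q-\tau')=1/q$. The dual estimator is then the output of Algorithm 1 for $A'$, a design with $\theta=O(1/n)$.

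Let $M'=A'A'^T+\lambda I$. For this design $\mathcal T(I)=\frac12I+o(1)$ in spectral norm, and $y^TM'^{-1}y\to2$. Theorem 2.1 with $L=M'^{1/2}$ gives

$$\|M'^{1/2}(\hat z/\lambda-M'^{-1}y)\|_2^2=2+o_p(1).$$

With $L=\sqrt\vartheta\,y^T$ we have $g_i=O(\tau'/n)$, so $\mathcal R\to0$. Consequently, the first coordinate of $\hat z/\lambda$ tends to $2$ in probability, and the squared norm of the other coordinates tends to $4N$. Since $AA^T=I$,

$$\|\hat\beta-\hat\beta_{rls}\|_2^2=\big\|\hat z/\lambda-y/(1+\lambda)\big\|_2^2=1+4N+o_p(1).\qquad∎$$
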